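\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{exam}{Example}
\newtheorem*{fact}{Non-oscillation theorem}

\title{Sharp and Time-Uniform Frequency Principle\\ for General Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Deep Neural Networks (DNNs) usually fit the low frequencies of a target first. Luo, Ma, Xu and Zhang made this Frequency Principle (F-Principle) rigorous at three stages of training. Their key theorem concerns activations with $k$ locally bounded derivatives and a period of length $T$ in which the error is halved. It bounds the share of frequencies above $\eta$ in the change of the error by $C\sqrt{T}\eta^{-(k-1)}$, and says nothing about ReLU. We prove the bound $C\sqrt{T}\eta^{-(k-1/2)}$ for all piecewise analytic activations, including ReLU, at any depth. For every $k$, a single trajectory shows that neither exponent can be improved. For analytic activations, such as tanh, and analytic losses, we remove the factor $\sqrt{T}$, raise the exponent to $2k$, where $k$ now measures only the smoothness of the data and the cutoff, and drop the non-degeneracy hypothesis of the final stage. Among piecewise analytic activations, a time-uniform F-Principle holds exactly for the analytic ones.
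\end{abstract}

\section{Introduction}

DNNs can approximate very general functions, but the order in which gradient-based training picks up the features of a target is only partly understood. One robust observation is the \emph{Frequency Principle} (F-Principle), or spectral bias: low frequencies are fitted before high ones \cite{XZX,Rah,XZLXM}. See \cite{Over} for a survey, and \cite{EMW,Zhai} for situations in which the order changes. The phenomenon is well understood for very wide networks in the kernel regime \cite{Basri,Cao,Exact}. There are also results for shallow ReLU networks of finite width \cite{ZZZZ} and for linear approximation classes \cite{WG}.

For nonlinear training at arbitrary finite width and depth, the strongest general estimates known to us are those of Luo, Ma, Xu and Zhang \cite{LMXZ}. They bound the contribution of frequencies above $\eta$ at an initial, an intermediate and a final stage. Their key result, on the intermediate stage, is the bound $C\sqrt{T_2-T_1}\,\eta^{-m}$ for a period $[T_1,T_2]$ in which the error is halved. Here $1\le m\le k-1$, and $k$ is the order of regularity. Three restrictions remain. First, ReLU has $k=1$, so the intermediate and final stage theorems are empty for it. Second, the bound deteriorates as training slows down. Third, the final stage requires a minimizer with positive definite Hessian, which excludes redundant neurons and every $L^p$ loss with $p>2$.

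In this work we determine how far these restrictions can be lifted. We add one hypothesis, that the activations are piecewise analytic. The exponents in all three theorems of \cite{LMXZ} then increase by $1/2$, and the intermediate stage bound becomes optimal. If the activations are analytic, much more is true: the estimates are uniform in time, they hold at degenerate minimizers, and their rate is set by the data and the cutoff alone. No non-analytic activation in our class has this property. For ReLU we construct a bounded trajectory on which the error escapes to infinite frequency.

We keep the ratios of \cite{LMXZ}, and the Cauchy--Schwarz arguments in Theorems \ref{thm:init} and \ref{thm:mid}(a) are theirs. The extra half derivative comes from a uniform bound on the variation of difference quotients of the network. Fourier decay of ReLU networks was studied earlier in \cite{Rah}, and through bounded variation in \cite{Gir}. In the analytic case, the key point is that the high-frequency part of a change of the output is controlled by that change itself, however large the change of the parameters is. We derive this by the Bautin ideal method \cite{FY,Yom}. Theorem \ref{thm:mid}(c) and the $L^2$ part of Theorem \ref{thm:fin} also use the non-oscillation of gradient trajectories, proved in the recent preprints \cite{Ding,DJK}. No other result here depends on those preprints.

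\section{Preliminaries}

We recall the setting of \cite{LMXZ} and then prove the regularity estimates behind our theorems.

\subsection{Deep Neural Networks}

Let $\theta\in\R^N$ collect all weights and biases. For $x\in\R^d$ put $h^{(0)}=x$ and
\[
 h^{(l)}_i=\sigma^{(l)}_i\big(W^{(l)}_i\cdot h^{(l-1)}+b^{(l)}_i\big)\quad(1\le l<H),\qquad
 h^{(H)}=W^{(H)}\cdot h^{(H-1)}+b^{(H)}.
\]
A compactly supported cutoff $\chi\ge0$, equal to $1$ on a domain $\Omega$, defines the hypothesis function, the target and the error:
\[
 h(\theta)=\chi\,h^{(H)}(\cdot,\theta),\qquad f=\chi f_{\rm target},\qquad e=h-f.
\]
We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\R^d)$, and $\hat g(\xi)=\int g(x)\E^{-2\pi \mathrm{i}\xi\cdot x}\D x$. Let $P_\eta$ be the orthogonal projection onto the frequencies $\abs{\xi}\ge\eta$. The \emph{Fourier tail} of $g$ is
\[
 \tau_g(\eta)=\norm{P_\eta g}.
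\]

\subsection{Loss Function and Training Dynamics}

Given a population density $\rho$ and a function $\ell$, training follows
\begin{equation}\label{eq:flow}
 \dot\theta=-\nabla\tilde L_\rho(\theta),\qquad \tilde L_\rho=\int\ell(e)\rho\,\D x .
\end{equation}
The $L^2$ loss is the case $\ell(z)=z^2$, and is denoted by $L_\rho=\norm{\sqrt\rho\,e}^2$. For any training loss we also monitor $L=\norm{e}^2$. We abbreviate $L(\theta(t))$ to $L(t)$, and likewise for other functions of $\theta$.

For analytic activations, a \emph{trajectory} is a classical solution of \eqref{eq:flow} on $[0,\infty)$. Otherwise the loss may fail to be differentiable, and we allow any locally absolutely continuous curve such that
\begin{equation}\label{eq:energy}
 \abs{\dot\theta}^2\le-\D\tilde L_\rho/\D t\quad\text{for a.e. }t.
\end{equation}
Every solution of \eqref{eq:flow} has this property.

\subsection{Assumptions}

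The first three assumptions are contained in those of \cite{LMXZ}.

\begin{assump}[regularity]\label{as:reg}
For an integer $k\ge1$, the functions $\chi$, $f_{\rm target}$ and $\sigma_i^{(l)}$ belong to $W^{k,\infty}_{\rm loc}$.
\end{assump}

\begin{assump}[density and loss]\label{as:loss}
We have $0\le\rho\in L^\infty(\R^d)$, $\ell\in C^2(\R;[0,\infty))$ and $\ell(0)=0$.
\end{assump}

\begin{assump}[bounded trajectory]\label{as:bdd}
The trajectory is not constant and stays in a ball $\Theta=\{\abs{\theta}\le R\}$.
\end{assump}

\begin{assump}[piecewise analytic activations]\label{as:pw}
Each activation is continuous. Every compact interval is a finite union of closed intervals, on each of which the activation agrees with a function real analytic near that interval.
\end{assump}

\begin{exam}
ReLU, leaky ReLU, ELU, hard tanh and $z_+^k=\max(z,0)^k$ satisfy Assumption \ref{as:pw}. The functions tanh, sigmoid, softplus, GELU, SiLU and sine are analytic, by which we always mean real analytic on all of $\R$.
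\end{exam}

On bounded intervals, Assumption \ref{as:loss} implies
\begin{equation}\label{eq:ell}
 \ell(z)\le Cz^2,\qquad \ell'(z)^2\le C\ell(z).
\end{equation}
Both follow from Taylor's formula. For the second, note that $0\le\ell(z-\ell'(z)/K)\le\ell(z)-\ell'(z)^2/(2K)$ when $K$ is large.

Throughout, $\lambda\in(0,1)$ is arbitrary and fixed. Positive constants $c,C$ may depend on the network and on $\chi,f,\rho,\ell,k,R,\lambda$. They do not depend on $\eta$, on time or on the trajectory. A constant $C_*$ may in addition depend on the trajectory, as the constants in \cite{LMXZ} may.

\subsection{Regularity}

A \emph{window} is a nonzero real function $\omega\in L^\infty(\R^d)$ with compact support. We shall take $\omega=\chi$ or $\omega=\chi\sqrt\rho$. Let $Q$ be a closed cube containing the $2$-neighborhood of $\operatorname{supp}\omega$, and put
\[
 g_{\theta,\theta'}=h^{(H)}(\cdot,\theta)-h^{(H)}(\cdot,\theta').
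\]

\begin{lem}\label{lem:bv}
Suppose that Assumptions \ref{as:reg} and \ref{as:pw} hold, and let $\omega\in W^{k,\infty}$ be a window. Then
\[
 \norm{P_\eta(\omega g_{\theta,\theta'})}\le C\eta^{-(k-1/2)}\abs{\theta-\theta'},\qquad \theta,\theta'\in\Theta,\ \eta>0.
\]
\end{lem}

\begin{proof}
Let $\theta\ne\theta'$ and $g=g_{\theta,\theta'}/\abs{\theta-\theta'}$. The class $W^{k,\infty}_{\rm loc}=C^{k-1,1}_{\rm loc}$ is closed under composition, so it contains $h^{(H)}$ as a function of $(x,\theta)$. Hence for $0\le i\le k-1$ and $1\le j\le d$, the function $\partial_j^ig$ is continuous and bounded by $C$ on $Q$.

On $Q\times\Theta$ all pre-activations are bounded. By Assumption \ref{as:pw}, $\partial_j^ig$ is therefore definable, as a function of $(x,\theta,\theta')$, in the o-minimal structure $\R_{\rm an}$. In a definable family of continuous functions on an interval, the number of monotone pieces is uniformly bounded (\cite[Chapter 3]{vdD}, \cite{vdDM}). So $\partial_j^ig$ has total variation at most $C$ on every segment in $Q$ parallel to the $x_j$-axis.

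The derivatives of $\omega$ up to order $k-1$ are Lipschitz and compactly supported. By the Leibniz rule, $\partial_j^{k-1}(\omega g)$ has total variation at most $C$ on every line parallel to that axis. The Fourier transform of $\omega g$ in the variable $x_j$ alone is thus bounded by $C\abs{\xi_j}^{-k}$, and it vanishes if the line misses $Q$. The Plancherel theorem in the other variables gives
\[
 \int_{\abs{\xi_j}\ge\eta/\sqrt d}\abs{\widehat{\omega g}}^2\,\D\xi\le C\eta^{1-2k}.
\]
These $d$ regions cover $\{\abs{\xi}\ge\eta\}$.
\end{proof}

The next lemma is a Banach space form of the Bautin ideal argument \cite{FY,Yom}. We include a proof of the version we need.

\begin{lem}\label{lem:bautin}
Let $X$ be a complex Banach space, and let $\mathcal S\subset X^*$ separate the points of $X$. Let $F$ be an $X$-valued holomorphic map near a compact set $K\subset\mathbb C^m$. Then there are $\Lambda_1,\dots,\Lambda_n\in\mathcal S$ and $C$ such that $\norm{F(p)}_X\le C\max_i\abs{\Lambda_iF(p)}$ for all $p\in K$.
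\end{lem}

\begin{proof}
By compactness it suffices to work near one point $p_0$. The ring of holomorphic germs at $p_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. So the ideal $I$ generated by $\{\Lambda F:\Lambda\in\mathcal S\}$ has generators $\Lambda_1F,\dots,\Lambda_nF$ with $\Lambda_i\in\mathcal S$. Put $\mu(p)=\max_i\abs{\Lambda_iF(p)}$.

Let $\Lambda\in X^*$ and $q\ge1$. The Taylor coefficients of $F$ at $p_0$ of order less than $q$ span a finite-dimensional space. Since $\mathcal S$ separates points, $\Lambda$ agrees on this space with a linear combination of elements of $\mathcal S$. Hence $\Lambda F\in I+\mathfrak m^q$. Krull's intersection theorem, $\bigcap_q(I+\mathfrak m^q)=I$, gives $\Lambda F\in I$. Thus $\abs{\Lambda F}\le C_\Lambda\mu$ in a neighborhood of $p_0$, which may depend on $\Lambda$.

If the assertion failed near $p_0$, there would be $p_j\to p_0$ with $\norm{F(p_j)}_X>j\mu(p_j)$. The vectors $jF(p_j)/\norm{F(p_j)}_X$ would then be weakly bounded, but of norm $j$. This contradicts the uniform boundedness principle.
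\end{proof}

\begin{lem}\label{lem:window}
Let $\omega$ be a window and $r>0$. Let $X$ be the space of bounded holomorphic functions on $U=\{z\in\mathbb C^d:\operatorname{dist}(z,Q)<r\}$, with the supremum norm. Then
\[
 \norm{P_\eta(\omega g)}\le C\,\tau_\omega(\lambda\eta)\norm{g}_X,\qquad g\in X,\ \eta>0.
\]
\end{lem}

\begin{proof}
Let $\norm{g}_X=1$. Since $\hat\omega$ is entire and nonzero, $\tau_\omega$ is positive and non-increasing. So we may assume that $\eta$ is large.

We use the Ehrenpreis cutoffs \cite{Hor}. Fix a smooth probability density $\varphi$ supported in the unit ball. Let $\psi_n$ be the indicator of the $1$-neighborhood of $\operatorname{supp}\omega$, convolved $n$ times with $n^d\varphi(n\,\cdot)$. Then $0\le\psi_n\le1$, $\psi_n=1$ on $\operatorname{supp}\omega$, and $\psi_n$ is supported in $Q$. For a unit vector $v\in\R^d$ and $j\le n$, placing the derivatives on different factors gives $\abs{\partial_v^j\psi_n}\le(Cn)^j$. Cauchy's estimate gives $\abs{\partial_v^jg}\le(n/r)^j$ on $Q$. Hence $G=\psi_ng$ satisfies, with $C_1$ independent of $n$,
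\[
 \abs{\partial_v^nG}\le(C_1n)^n,\qquad \abs{\hat G(\xi)}\le\abs{Q}\,(C_1n/\abs{\xi})^n .
\]
Take $s=(1-\lambda)\eta$ and $n=\lfloor s/(\E C_1)\rfloor>d$. Then $\int_{\abs{\xi}\ge s}\abs{\hat G}\le Cs^d\E^{-n}\le C\E^{-c\eta}$. Now write
\[
 \omega g=(P_{\lambda\eta}\omega)G+(\omega-P_{\lambda\eta}\omega)G.
\]
In the second term, only the frequencies $\abs{\xi}\ge s$ of $G$ contribute to frequencies above $\eta$. Young's inequality yields
\[
 \norm{P_\eta(\omega g)}\le\tau_\omega(\lambda\eta)+C\E^{-c\eta}.
\]

It remains to show that $\tau_\omega(\eta)\ge\E^{-o(\eta)}$. Choose a unit vector $\phi\in L^2(\R^{d-1})$ such that $u(x_1)=\int\omega(x_1,x')\phi(x')\D x'$ is nonzero; for $d=1$ take $u=\omega$. Then $u$ has compact support and $\tau_u\le\tau_\omega$. For any nonzero compactly supported $u\in L^2(\R)$, the function $\log\abs{\hat u(\xi)}/(1+\xi^2)$ is integrable \cite[Theorem XII]{PW}. By Jensen's inequality, for $\eta\ge1$,
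\[
 \log\tau_u(\eta)\ge\frac1\eta\int_\eta^{2\eta}\log\abs{\hat u}\,\D\xi
 \ge-5\eta\int_\eta^\infty\frac{\big|\log\abs{\hat u}\big|}{1+\xi^2}\,\D\xi=-o(\eta).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:an}
Suppose that the activations are analytic, and let $\omega$ be a window. There are real unit vectors $\phi_1,\dots,\phi_n\in L^2(\R^d)$ such that every $v=\omega g_{\theta,\theta'}$ with $\theta,\theta'\in\Theta$ satisfies
\begin{align}
 \norm{v}&\le C\max_i\abs{\langle v,\phi_i\rangle},\label{eq:finite}\\
 \norm{P_\eta v}&\le C\,\tau_\omega(\lambda\eta)\norm{v},\qquad\eta>0.\label{eq:bern}
\end{align}
Both bounds also hold for $v=\frac{\D}{\D t}\,\omega h^{(H)}(\cdot,\theta(t))$ along any differentiable curve in $\Theta$.
\end{lem}

\begin{proof}
The function $h^{(H)}$ is real analytic in $(x,\theta)$, so it has a bounded holomorphic extension to a complex neighborhood of $Q\times\Theta$. For small $r$, Cauchy's estimates show that $(\theta,\theta')\mapsto g_{\theta,\theta'}$ is holomorphic near $\Theta\times\Theta$ with values in the space $X$ of Lemma \ref{lem:window}.

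The functionals $g\mapsto\int\omega g\phi\,\D x$, with $\phi$ real and $\norm{\phi}=1$, separate the points of $X$. Indeed, if they all vanish at $g$, then $g=0$ on a subset of $Q$ of positive measure, and hence on $U$. Lemma \ref{lem:bautin} gives
\[
 \norm{g_{\theta,\theta'}}_X\le C\max_i\abs{\langle v,\phi_i\rangle}\le C\norm{v}.
\]
Since $\norm{v}\le\norm{\omega}\norm{g_{\theta,\theta'}}_X$, this proves \eqref{eq:finite}. With Lemma \ref{lem:window} it proves \eqref{eq:bern}. Both inequalities are homogeneous in $v$, so they pass to limits of difference quotients.
\end{proof}

\section{Main Results}

We first fix the quantities that measure the F-Principle. We then state one theorem for each stage and one on optimality.

\subsection{Characterization of F-Principle}

The high-frequency parts of the errors are
\[
 L^+_\eta=\norm{P_\eta e}^2,\qquad L^+_{\rho,\eta}=\norm{P_\eta(\sqrt\rho\,e)}^2,
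\]
and $L^-_\eta=L-L^+_\eta$. At a single time we use the ratios $\abs{\dot L^+_{\rho,\eta}}/\abs{\dot L_\rho}$ and $\norm{P_\eta\dot h}/\norm{\dot h}$. An interval $[T_1,T_2]\subset[0,\infty)$ is a \emph{halving period} if $L(T_1)>0$ and $L(T_2)\le\frac12L(T_1)$. For such a period we use
\[
 \mathcal I_\eta=\frac{\int_{T_1}^{T_2}\abs{\dot L^+_\eta}\,\D t}{\int_{T_1}^{T_2}\abs{\dot L}\,\D t},\qquad
 \mathcal D_\eta=\frac{\abs{L^+_\eta(T_1)-L^+_\eta(T_2)}}{\abs{L(T_1)-L(T_2)}}.
\]
All four ratios are from \cite{LMXZ}. If one of them is at most $\epsilon$, its low-frequency counterpart is at least $1-\epsilon$ by the triangle inequality. Finally, put
\[
 \mathcal T(t)=\frac{\tilde L_\rho}{\abs{\D\tilde L_\rho/\D t}},\qquad
 \varepsilon(\eta)=\tau_\chi(\lambda\eta)\big(\tau_\chi(\lambda\eta)+\tau_f(\eta)\big).
\]
The first quantity is the current time scale of training. The second does not involve the network, and Assumption \ref{as:reg} gives
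\[
 \varepsilon(\eta)\le C\eta^{-2k}.
\]

\subsection{Main Theorems}

\noindent\underline{\bf Initial Stage}
\medskip

Early in training the rate of decrease of the loss is bounded below, so the time-dependent factors in the next theorem are bounded.

\begin{thm}[F-Principle in the initial stage]\label{thm:init}
Under Assumptions \ref{as:reg}--\ref{as:pw}, the following hold for all $\eta>0$ and a.e.\ $t$ with $\D\tilde L_\rho/\D t\neq0$.

\noindent\emph{($L^2$ loss function)} If $\sqrt\rho\in W^{k,\infty}_{\rm loc}$, then
\[
 \frac{\abs{\dot L^+_{\rho,\eta}}}{\abs{\dot L_\rho}}\le C\min\Big\{\abs{\dot L_\rho}^{-1/2}\eta^{-(2k-1/2)},\ \sqrt{\mathcal T(t)}\,\eta^{-(k-1/2)}\Big\}.
\]
\noindent\emph{(general loss function)} We have
\[
 \frac{\norm{P_\eta\dot h}}{\norm{\dot h}}\le C\sqrt{\mathcal T(t)}\,\eta^{-(k-1/2)}.
\]
\end{thm}

\noindent\underline{\bf Intermediate Stage}
\medskip

The next theorem is our main result. It should be compared with the bound $\mathcal I_\eta\le C\sqrt{T_2-T_1}\,\eta^{-(k-1)}$, $k\ge2$, of \cite[Theorem 2]{LMXZ}.

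\begin{thm}[F-Principle in the intermediate stage]\label{thm:mid}
Under Assumptions \ref{as:reg}--\ref{as:pw}, the following hold for all $\eta>0$ and all halving periods.

\noindent\emph{(a)} For every $k\ge1$,
\[
 \mathcal I_\eta\le C\sqrt{T_2-T_1}\,\eta^{-(k-1/2)}.
\]
\noindent\emph{(b)} If the activations are analytic, then
\[
 \mathcal D_\eta\le C\varepsilon(\eta),\qquad \mathcal I_\eta\le C\sqrt{T_2-T_1}\,\varepsilon(\eta).
\]
\noindent\emph{(c)} If the activations and $\ell$ are analytic, for instance $\ell(z)=z^2$ or $z^4$, then
\[
 \mathcal I_\eta\le C_*\,\varepsilon(\eta).
\]
\end{thm}

\noindent\underline{\bf Final Stage}
\medskip

For analytic activations no condition on the Hessian is needed. For the output ratio, even convergence is unnecessary.

\begin{thm}[F-Principle in the final stage]\label{thm:fin}
Suppose that Assumptions \ref{as:reg}--\ref{as:bdd} hold and that the activations are analytic. The following hold for all $\eta>0$ and all $t>0$.

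\noindent\emph{($L^2$ loss function)} If $L_\rho(t)\to0$ as $t\to\infty$, then
\[
 \frac{\abs{\dot L^+_{\rho,\eta}}}{\abs{\dot L_\rho}}\le C_*\,\tau_{\chi\sqrt\rho}(\lambda\eta)^2 .
\]
The right side is $O(\eta^{-2k})$ if $\sqrt\rho\in W^{k,\infty}_{\rm loc}$.

\noindent\emph{(general loss function)} We have
\[
 \frac{\norm{P_\eta\dot h}}{\norm{\dot h}}\le C\,\tau_\chi(\lambda\eta)=O(\eta^{-k}).
\]
\end{thm}

\noindent\underline{\bf Optimality}
\medskip

The lower bounds use $d=1$, one hidden layer, a smooth cutoff, $\rho\equiv1$ and the $L^2$ loss, so that $\tilde L_\rho=L$. Given $T_1$, we choose $T_2$ with $L(T_2)=\frac12L(T_1)$.

\begin{thm}[optimality]\label{thm:opt}
\emph{(a)} Let $k\ge1$ and $\sigma(z)=z_+^k$. There are a target and a solution of \eqref{eq:flow} that satisfy Assumptions \ref{as:reg}--\ref{as:pw} and have the following properties. The solution converges to a zero of $L$, and $T_2-T_1\to\infty$ as $T_1\to\infty$. For all large $T_1$,
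\[
 \mathcal I_\eta\ge\mathcal D_\eta\ge\tfrac12\qquad\text{whenever}\quad 0<\eta\le c\,(T_2-T_1)^{1/(2k-1)}.
\]
Moreover, $\limsup_{t\to\infty}\abs{\dot L^+_\eta}/\abs{\dot L}\ge1$ for every $\eta>0$.

\noindent\emph{(b)} Let $\sigma$ be piecewise analytic but not analytic. There are a network with activation $\sigma$, a cutoff and a ball $\Theta$ such that, for $f=0$ and every $\eta>0$, the supremum of $\mathcal D_\eta$ over all solutions of \eqref{eq:flow} in $\Theta$ and all halving periods is at least $1$.
\end{thm}

\subsection{Discussion and Illustrations}

\textbf{Exponents.} The proofs of Theorems 1 and 3 in \cite{LMXZ} show that their hypotheses bound $\mathcal T$, and in the initial stage also $1/\abs{\dot L_\rho}$. Theorem \ref{thm:init} therefore replaces the exponents $k-1$ and $2k-1$ in those theorems by $k-\frac12$ and $2k-\frac12$. We do not claim that $2k-\frac12$ is optimal. By Theorem \ref{thm:opt}(a), a bound $\mathcal I_\eta\le C_*(T_2-T_1)^\alpha\eta^{-m}$ forces
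\[
 m\le(2k-1)\alpha .
\]
So neither exponent of Theorem \ref{thm:mid}(a) can be improved with the other fixed. The same trajectory shows that non-degeneracy cannot simply be deleted from \cite[Theorem 3]{LMXZ} for any finite $k\ge2$.

\textbf{The role of analyticity.} Fix a piecewise analytic activation. Theorems \ref{thm:mid}(b) and \ref{thm:opt}(b) show that it is analytic if and only if, for every network and every choice of $\chi,f,\rho,\ell,R$, the ratio $\mathcal D_\eta$ tends to $0$ as $\eta\to\infty$ uniformly over trajectories and halving periods. The bound on $\mathcal D_\eta$, like \eqref{eq:bern}, is proved for pairs of points of $\Theta$ with no use of the dynamics. It thus applies to SGD or Adam on finite samples, as long as the iterates stay in $\Theta$. The constants in the analytic case come from a Noetherian argument, and we do not estimate their growth with $N$ or $R$.

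\textbf{An explicit trajectory.} Take a tanh network with the $L^2$ loss and $\rho\equiv1$. Let all parameters vanish initially except $b=b^{(H)}$. Then only $b$ moves, and $h=b\chi$. If $f=0$, the output ratio equals $\tau_\chi(\eta)/\norm{\chi}$ and the three loss ratios equal its square. So the analytic rates are attained, up to the dilation $\lambda$.

The same example shows that Theorem \ref{thm:fin} needs the condition $L_\rho\to0$. Fix $\eta$. The function $\chi-P_\eta\chi$ is entire, nonzero and in $L^2$, so $P_\eta\chi$ is not constant on $\Omega$. Hence some $f\in C_c^\infty(\Omega)$ has $\langle f,\chi\rangle=0$ and $\langle f,P_\eta\chi\rangle\neq0$. For this target $b\to0$, and
\[
 \frac{\abs{\dot L^+_\eta}}{\abs{\dot L}}=\frac{\abs{b\,\tau_\chi(\eta)^2-\langle f,P_\eta\chi\rangle}}{\abs{b}\,\norm{\chi}^2}\to\infty .
\]

\textbf{Merging neurons.} For ReLU, the trajectory of Theorem \ref{thm:opt}(a) has two neurons approaching the kink of the target. The error is close to a hat function of width $\delta\to0$, and halving it takes a time of order $1/\delta$. It is known that ReLU networks satisfy no Bernstein inequality \cite{HSX}, and that redundant neurons slow down convergence \cite{XD}. Our proof shows that the full gradient flow keeps the error concentrated for all time.

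\section{Proof of Theorems}

The map $\theta\mapsto h(\theta)\in L^2$ is Lipschitz on $\Theta$. Along a trajectory, $h$ is therefore locally absolutely continuous, with $\norm{\dot h}\le C\abs{\dot\theta}$ a.e. The error is uniformly bounded, so \eqref{eq:ell} applies to it.

\subsection{F-Principle: Initial Stage (Theorem \ref{thm:init})}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:init} ($L^2$ loss function)}]
We have
\begin{equation}\label{eq:cs}
 \abs{\dot L^+_{\rho,\eta}}\le2\norm{P_\eta(\sqrt\rho\,\dot h)}\,\norm{P_\eta(\sqrt\rho\,e)}.
\end{equation}
By Lemma \ref{lem:bv} with $\omega=\chi\sqrt\rho$ and by \eqref{eq:energy}, the first norm is at most $C\eta^{-(k-1/2)}\abs{\dot L_\rho}^{1/2}$. The second is at most $\min\{C\eta^{-k},L_\rho^{1/2}\}$, because $\sqrt\rho\,e$ is bounded in $W^{k,2}$ uniformly on $\Theta$. Divide by $\abs{\dot L_\rho}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:init} (general loss function)}]
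Put $D=\abs{\D\tilde L_\rho/\D t}$. Lemma \ref{lem:bv} and \eqref{eq:energy} give $\norm{P_\eta\dot h}\le C\eta^{-(k-1/2)}D^{1/2}$. By \eqref{eq:ell},
\[
 D=\Big|\int\ell'(e)\,\dot h\,\rho\,\D x\Big|\le C\tilde L_\rho^{1/2}\norm{\dot h}.
\]
Hence $D^{1/2}\le C\sqrt{\mathcal T}\,\norm{\dot h}$, and the claim follows.
\end{proof}

\subsection{F-Principle: Intermediate Stage (Theorem \ref{thm:mid})}

For part (c) we need the following result. The convergence is due to \L ojasiewicz \cite{Loj}. The statement on signs is \cite[Theorem 1.1]{Ding}, and it also follows from \cite[Theorem 1.1]{DJK}.

\begin{fact}
Let $F$ and $\Phi$ be real analytic on $\R^N$, and let $\theta:[0,\infty)\to\R^N$ be a bounded solution of $\dot\theta=-\nabla F(\theta)$. Then $\theta(t)$ converges, and $\operatorname{sgn}\Phi(\theta(t))\in\{-1,0,1\}$ is constant for large $t$.
\end{fact}

If the activations and $\ell$ are analytic, so is $\tilde L_\rho$. Indeed, its integrand vanishes outside $\operatorname{supp}\chi$ and has, locally in $\theta$, a bounded holomorphic extension, uniformly in $x$. For the same reason $\theta\mapsto\langle e,\phi\rangle$ is analytic for each $\phi\in L^2$.

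\begin{proof}[\textbf{Proof of Theorem \ref{thm:mid}}]
All integrals are over $[T_1,T_2]$. Let $M$ be the maximum of $L$ on this interval. Since $L(T_2)\le M/2$,
\begin{equation}\label{eq:den}
 \int\abs{\dot L}\,\D t\ge M-L(T_2)\ge M/2 .
\end{equation}
By \eqref{eq:energy} and \eqref{eq:ell},
\begin{equation}\label{eq:len}
 \int\abs{\dot\theta}\,\D t\le\sqrt{(T_2-T_1)\tilde L_\rho(T_1)}\le C\sqrt{(T_2-T_1)M}.
\end{equation}

(a) Lemma \ref{lem:bv} gives
\[
 \abs{\dot L^+_\eta}\le2\norm{P_\eta\dot h}\norm{e}\le C\eta^{-(k-1/2)}\sqrt M\,\abs{\dot\theta}.
\]
Integrate, and apply \eqref{eq:len} and \eqref{eq:den}.

(b) We claim that on all of $\Theta$,
\begin{equation}\label{eq:res}
 \norm{P_\eta e}\le C\big(\tau_\chi(\lambda\eta)+\tau_f(\eta)\big)\norm{e}.
\end{equation}
If $f=h(\theta')$ for some $\theta'\in\Theta$, this follows from \eqref{eq:bern} with $\omega=\chi$. Otherwise $\norm{e}\ge c$ on $\Theta$ by compactness. Since $h$ vanishes for the zero parameter, \eqref{eq:bern} with $\theta'=0$ gives $\norm{P_\eta h}\le C\tau_\chi(\lambda\eta)$, and \eqref{eq:res} follows again.

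Let $e_1,e_2$ be the errors at $T_1,T_2$. Their difference is a difference of two outputs. By \eqref{eq:bern} and \eqref{eq:res},
\[
 \abs{L^+_\eta(T_1)-L^+_\eta(T_2)}\le\norm{P_\eta(e_1-e_2)}\big(\norm{P_\eta e_1}+\norm{P_\eta e_2}\big)\le C\varepsilon(\eta)L(T_1).
\]
The denominator of $\mathcal D_\eta$ is at least $L(T_1)/2$, which proves the first bound. In the same way $\abs{\dot L^+_\eta}\le C\varepsilon(\eta)\sqrt M\norm{\dot h}$. With \eqref{eq:den} this gives
\begin{equation}\label{eq:path}
 \mathcal I_\eta\le C\varepsilon(\eta)M^{-1/2}\int\norm{\dot h}\,\D t .
\end{equation}
The second bound follows from $\norm{\dot h}\le C\abs{\dot\theta}$ and \eqref{eq:len}.

(c) Take $\phi_1,\dots,\phi_n$ from Lemma \ref{lem:an} with $\omega=\chi$, and put $u_i=\langle e,\phi_i\rangle$. The derivative $\dot u_i=-\nabla u_i\cdot\nabla\tilde L_\rho$ is an analytic function of $\theta$, so its sign is eventually constant. It is also analytic in $t$ near $[0,\infty)$. Thus it vanishes identically or has finitely many zeros in each compact interval. Consequently there is a number $J$, depending on the trajectory, such that each $u_i$ has at most $J$ monotone pieces on $[0,\infty)$. On $[T_1,T_2]$ we have $\abs{u_i}\le\sqrt M$. By \eqref{eq:finite},
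\[
 \int\norm{\dot h}\,\D t\le C\sum_{i=1}^n\int\abs{\dot u_i}\,\D t\le2CnJ\sqrt M .
\]
Insert this in \eqref{eq:path}.
\end{proof}

\subsection{F-Principle: Final Stage (Theorem \ref{thm:fin})}

Here the loss is $C^2$ and the trajectory is not constant. By uniqueness for \eqref{eq:flow}, the gradient never vanishes along it, so the denominators are nonzero.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fin} ($L^2$ loss function)}]
Let $\omega=\chi\sqrt\rho$, which is nonzero because the loss is not constant. The limit $\theta^*\in\Theta$ of the trajectory has zero loss, so $\sqrt\rho\,e=\omega g_{\theta,\theta^*}$. Put $y=L_\rho^{1/2}$. Then $y>0$, $\dot y<0$ and $y\to0$. Applying \eqref{eq:bern} to both factors in \eqref{eq:cs}, we get
\[
 \abs{\dot L^+_{\rho,\eta}}\le C\tau_\omega(\lambda\eta)^2\,y\,\norm{\sqrt\rho\,\dot h}.
\]
Since $\abs{\dot L_\rho}=2y\abs{\dot y}$, it suffices to prove $\norm{\sqrt\rho\,\dot h}\le C_*\abs{\dot y}$. By \eqref{eq:finite}, this reduces to $\abs{\dot u_i}\le C_*\abs{\dot y}$ for the functions $u_i=\langle\sqrt\rho\,e,\phi_i\rangle$. Note that $\abs{u_i}\le y$.

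Consider the analytic function
\[
 \Phi_i=L_\rho\,(\nabla u_i\cdot\nabla L_\rho)^2-\abs{\nabla L_\rho}^4.
\]
Along the trajectory it equals $y^2(\dot u_i^2-4\dot y^2)$, and its sign is eventually constant. Suppose that this sign is positive. Then $\dot u_i$ eventually has a fixed sign, and $u_i\to0$. For large $t$ we obtain
\[
 \abs{u_i(t)}=\int_t^\infty\abs{\dot u_i}\,\D s\ge2\int_t^\infty\abs{\dot y}\,\D s=2y(t),
\]
which is impossible. So $\abs{\dot u_i}\le2\abs{\dot y}$ for large $t$. On the remaining compact interval, $\abs{\dot u_i}/\abs{\dot y}$ is continuous and hence bounded.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fin} (general loss function)}]
This is \eqref{eq:bern} with $\omega=\chi$ and $v=\dot h$.
\end{proof}

\subsection{F-Principle: Optimality (Theorem \ref{thm:opt})}

In both parts $L$ is non-increasing, and $L^+_\eta(T_2)\le L(T_2)=\frac12L(T_1)$. Hence
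\begin{equation}\label{eq:low}
 \mathcal I_\eta\ge\mathcal D_\eta\ge1-2\,L^-_\eta(T_1)/L(T_1).
\end{equation}
We also use the standard length estimate of \L ojasiewicz. If $\abs{\nabla L}\ge cL^\beta$ along a solution on $[0,t]$, with $0<\beta<1$, then $-\frac{\D}{\D t}L^{1-\beta}\ge c(1-\beta)\abs{\dot\theta}$ while $L>0$. Therefore
\begin{equation}\label{eq:loj}
 \int_0^t\abs{\dot\theta}\,\D s\le C\,L(\theta(0))^{1-\beta}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:opt}(a)}]
Take $k+1$ hidden neurons, $f_{\rm target}(x)=-x_+^k$, and $\chi=1$ on $[-1,1]$.

\emph{Step 1: coordinates.} Where all $W_i^{(1)}>0$, put
\[
 a_i=W_i^{(2)}\big(W_i^{(1)}\big)^k,\qquad s_i=-b_i^{(1)}/W_i^{(1)},\qquad b=b^{(2)}.
\]
Then $(b,a,s,W^{(1)})$ are analytic coordinates. With the constants $a_0=1$ and $s_0=0$,
\[
 e=\chi\Big(b+\sum_{i=0}^{k+1}a_i(x-s_i)_+^k\Big).
\]
Let $\theta^\circ$ be the point $b=0$, $a_i=a_i^\circ:=(-1)^i\binom{k+1}{i}$, $s=0$, $W_i^{(1)}=1$. Gradients are always taken in $\theta$. Near $\theta^\circ$ their lengths are comparable with those computed in the new coordinates.

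Put $\delta=s_1$, $z_i=s_i/\delta$ and $z_i^\circ=i$. We work in the open set
\[
 \mathcal C=\{\abs{\theta-\theta^\circ}<r,\ \delta>0,\ \abs{z-z^\circ}<r\},
\]
where $r$ is small. The constants below stay fixed when $r$ is decreased. In $\mathcal C$ we have $\delta\le Cr$ and $0<s_1<\dots<s_{k+1}<1$. The moments
\[
 m_j=\sum_{i=0}^{k+1}a_is_i^j,\qquad0\le j\le k\quad(0^0=1),
\]
vanish when $(a,z)=(a^\circ,z^\circ)$, since a difference of order $k+1$ annihilates polynomials of degree at most $k$.

\emph{Step 2: splitting the loss.} Write $e=p+q$, where
\[
 p=\chi\Big(b+\mathbf 1_{x>0}\sum_{i=0}^{k+1}a_i(x-s_i)^k\Big),\qquad
 q=-\sum_{i=1}^{k+1}a_i(x-s_i)^k\,\mathbf 1_{(0,s_i)} .
\]
Let $V$ be the $(k+2)$-dimensional space spanned by $\chi$ and $\chi x^j\mathbf 1_{x>0}$, $0\le j\le k$. Let $\Pi$ be the orthogonal projection onto $V$. Then $p\in V$, and in a fixed basis its coordinates are $(b,m_0,\dots,m_k)$.

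Each integral $\int qx^j\D x$ is a constant multiple of $\sum_ia_is_i^{k+1+j}$. Hence $\norm{\Pi q}\le C\delta^{k+1}$, and the differential of $\Pi q$ has norm at most $C\delta^k$. On $\mathcal C$, the function $\norm{q}^2$ is a polynomial in $(a,s)$, homogeneous of degree $2k+1$ in $s$. It is positive when $(a,z)=(a^\circ,z^\circ)$, because $q\ne0$ on $(s_k,s_{k+1})$. We obtain
\[
 L=A+B,\qquad A=\norm{p+\Pi q}^2,\qquad B=\norm{q}^2-\norm{\Pi q}^2,
\]
where $A$ and $B$ are analytic on $\mathcal C$ and
\begin{equation}\label{eq:B}
 B\asymp\norm{q}^2\asymp\delta^{2k+1},\qquad\abs{\nabla B}\le C\delta^{2k}.
\end{equation}

The matrix $Z=(ja_iz_i^{j-1})_{1\le j\le k,\;2\le i\le k+1}$ is a Vandermonde matrix with rescaled rows and columns. Its inverse is bounded on $\mathcal C$. Consider the Jacobian of $(b,m_0,\dots,m_k)$ with respect to $(b,a_1,s_2,\dots,s_{k+1})$, and divide the row of $m_j$ by $\delta^{j-1}$ for $j\ge1$. The result is bounded and block triangular, with diagonal blocks $1,1,Z$. So the differential of $p$ maps onto $V$, with smallest singular value at least $c\delta^{k-1}$. The same holds for $p+\Pi q$, as the perturbation is $O(\delta^k)$. Thus
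\begin{equation}\label{eq:A}
 \abs{\nabla A}\ge c\,\delta^{k-1}\sqrt A .
\end{equation}
The matrix $Z$ is also the Jacobian of $(m_j/\delta^j)_{j=1}^k$ with respect to $(z_2,\dots,z_{k+1})$. The inverse function theorem at $(a^\circ,z^\circ)$ gives
\begin{equation}\label{eq:z}
 \abs{z-z^\circ}\le C\Big(\abs{a-a^\circ}+\max_{1\le j\le k}\abs{m_j}\delta^{-j}\Big).
\end{equation}

\emph{Step 3: a gradient inequality.} Let $\mathcal R=\{\theta\in\mathcal C:A\le\delta^{2k+3/2}\}$. On $\mathcal R$,
\begin{equation}\label{eq:R}
 L\asymp\delta^{2k+1},\qquad \norm{p}+\max_j\abs{m_j}\le C\delta^{k+3/4}.
\end{equation}
The vector field $Y=\sum_{i\ge1}s_i\partial_{s_i}$ has length at most $C\delta$, and $Yb=0$, $Ym_j=jm_j$. Hence $\norm{Y(p+\Pi q)}\le C\delta^{k+3/4}$. By Euler's identity,
\[
 YL=(2k+1)\norm{q}^2+O(\delta^{2k+3/2})\ge c\,\delta^{2k+1}.
\]
It follows that
\begin{equation}\label{eq:grad}
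 \abs{\nabla L}\ge c\,\delta^{2k}\asymp L^{2k/(2k+1)}\quad\text{on }\mathcal R.
\end{equation}

\emph{Step 4: the flow stays in $\mathcal R$.} At a point of $\mathcal C$ with $A=\delta^{2k+3/2}$, \eqref{eq:A} gives $\abs{\nabla A}\ge c\delta^{2k-1/4}$. The gradients of $B$ and of $\delta^{2k+3/2}$ are $O(\delta^{2k})$, so for small $r$ both have length at most $\frac14\abs{\nabla A}$. At such a point,
\begin{equation}\label{eq:in}
 \frac{\D}{\D t}\big(A-\delta^{2k+3/2}\big)=-\nabla\big(A-\delta^{2k+3/2}\big)\cdot\nabla(A+B)<0 .
\end{equation}
Now fix $r$. Start the flow at the point obtained from $\theta^\circ$ by setting $s=\delta_0z^\circ$, with $\delta_0>0$ small. There $p=0$, so $A\le C\delta_0^{2k+2}<\delta_0^{2k+3/2}$.

While the solution is in $\mathcal R$, \eqref{eq:grad} and \eqref{eq:loj} bound its length by $C\delta_0$. Hence $\abs{\theta-\theta^\circ}\le C\delta_0$, and \eqref{eq:z} with \eqref{eq:R} gives $\abs{z-z^\circ}\le C\delta_0^{3/4}$. Both bounds are below $r/2$ for small $\delta_0$. Also $\abs{\nabla L}\le C\sqrt L$, so $L$ decays at most exponentially, and by \eqref{eq:R} $\delta$ cannot reach $0$ in finite time. The solution could therefore leave $\mathcal R$ only through a point of $\mathcal C$ with $A=\delta^{2k+3/2}$, and \eqref{eq:in} rules this out. So it stays in $\mathcal R$ forever and has finite length. By \eqref{eq:grad}, $L\to0$ and $\delta\to0$.

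\emph{Step 5: frequencies and times.} We have $\abs{\hat q}\le\norm{q}_{L^1}\le C\delta^{k+1}$. By \eqref{eq:R},
\[
 L^-_\eta\le2\norm{p}^2+4\eta\norm{q}_{L^1}^2\le C(\delta^{1/2}+\eta\delta)L .
\]
Put $\delta_1=\delta(T_1)$. Then \eqref{eq:low} gives
\begin{equation}\label{eq:Dlow}
 \mathcal I_\eta\ge\mathcal D_\eta\ge1-C\big(\delta_1^{1/2}+\eta\delta_1\big),
\end{equation}
which is at least $\frac12$ if $T_1$ is large and $\eta\le c/\delta_1$. On $[T_1,T_2]$ we have $\delta\asymp\delta_1$, so $\abs{\dot L}\ge c\delta_1^{4k}$ by \eqref{eq:grad}. Thus $T_2-T_1\le C\delta_1^{-(2k-1)}$, which gives the stated range of $\eta$.

Conversely, Theorem \ref{thm:mid}(a) with $\eta=c/\delta_1$ gives $T_2-T_1\ge c\,\delta_1^{-(2k-1)}\to\infty$. Finally, for fixed $\eta$, \eqref{eq:Dlow} shows that $\liminf_{T_1\to\infty}\mathcal I_\eta\ge1$. Since $\mathcal I_\eta\le\sup_{[T_1,T_2]}\abs{\dot L^+_\eta}/\abs{\dot L}$, the last assertion follows.
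\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:opt}(b)}]
At some point $z_0$ the left and right analytic branches of $\sigma$ are different. Their difference vanishes at $z_0$ to a finite order $j\ge1$. Choose $r>0$ so that, on $[z_0-2r,z_0+2r]$, both branches are analytic and $\sigma$ has no other breakpoint. Then
\[
 \sigma(z_0+z)=\gamma z_+^j+\tilde\sigma(z),\qquad\gamma\neq0,\quad\tilde\sigma\in W^{j+1,\infty}(-2r,2r).
\]
Let $\chi$ be supported in $[-r,r]$ and equal to $1$ near $0$. With $j+2$ hidden neurons, let $\theta^\delta$ be the parameter for which
\[
 h^{(2)}(x)=\sum_{i=0}^{j+1}(-1)^i\binom{j+1}{i}\sigma(z_0+x-i\delta).
\]
The output at $\theta^0$ is zero. The spline $S(x)=\sum_i(-1)^i\binom{j+1}{i}(x-i)_+^j$ is nonzero and supported in $[0,j+1]$. For small $\delta>0$, the output at $\theta^\delta$ is $\gamma\delta^jS(x/\delta)+O(\delta^{j+1})$, uniformly on $[-r,r]$. So at $\theta^\delta$,
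\begin{equation}\label{eq:spline}
 L\asymp\delta^{2j+1},\qquad L^-_\eta\le2\eta\norm{h}_{L^1}^2\le C\eta\delta L .
\end{equation}

We now check that the flow from $\theta^\delta$ stays bounded and halves the loss. Near $\theta^0$, the $i$-th pre-activation equals $z_0$ only at $s_i=(z_0-b_i^{(1)})/W_i^{(1)}$, and $\chi=1$ near these points. By dominated convergence $L$ is $C^1$ near $\theta^0$, so \eqref{eq:flow} has local solutions.

Fix a weak ordering $\pi$ of the form $s_{\pi(0)}\le\dots\le s_{\pi(j+1)}$. Splitting the integral at the $s_i$ shows that, on this region, $L$ agrees with a function $L_\pi$ that is analytic near $\theta^0$ and vanishes there. The $s_i$ are part of a coordinate system, so the region is the closure of its interior, and $\nabla L=\nabla L_\pi$ on it. The \L ojasiewicz inequality \cite{Loj} states that $\abs{\nabla L_\pi}\ge c\abs{L_\pi}^\beta$ near $\theta^0$ for some $\beta\in(0,1)$. There are finitely many orderings, so $\abs{\nabla L}\ge cL^\beta$ near $\theta^0$ for a common $\beta$.

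By \eqref{eq:loj}, for small $\delta$ a solution from $\theta^\delta$ stays in this neighborhood for all time, and $\dot L\le-cL^{2\beta}$ gives $L\to0$. So it has a halving period with $T_1=0$. By \eqref{eq:low} and \eqref{eq:spline}, $\mathcal D_\eta\ge1-C\eta\delta$. Let $\delta\to0$.
\end{proof}

\end{document}
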